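# Alpha-robust mean-variance reinsurance with adapted priors under a defaultable market: claim ambiguity rules out bounded open-loop equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-consistent reinsurance and investment under the $\alpha$-maxmin mean-variance criterion, $1/2\le\alpha\le1$, when the entropy-penalized priors may react to the observed history. Claims are compound Poisson with bounded sizes, and the surplus has an unhedgeable Brownian component. If the claim process is ambiguous to any positive degree, the known equilibrium strategy has value $-\infty$. Our main theorem is that no bounded predictable strategy of finite value is then an open-loop equilibrium against predictable deviations, however short the horizon. If only the Brownian drifts are ambiguous, an explicit equilibrium exists below a finite critical horizon. Among strategies depending only on time and the default state it is unique, and there is none at or beyond that horizon.

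## 1. Introduction

An insurer controls its risk by ceding claims and by investing its surplus. Both decisions rest on estimated claim frequencies and returns, so one wants strategies that remain acceptable when the estimates are wrong. With a mean-variance objective the problem is also time-inconsistent. It is usually treated as a game among the insurer's successive selves, as in Hu et al. (2012) and Björk et al. (2017).

Li et al. (2016) introduced the $\alpha$-maxmin mean-variance criterion, which weights the worst and the best entropy-penalized model. Zhang and He (2021) added a defaultable bond, and Guan et al. (2022) treated a Stackelberg game with stochastic volatility. In these papers the distortion of the claim process is deterministic. An alternative model may therefore have more claims, but its claim rate may not be random or rise after a bad year. Those are the errors to which a variance is most sensitive.

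Pun (2018) and Han et al. (2023) allow random distortions in diffusion models, but replace the worst case by a local equilibrium played by nature. Han et al. also write down the version with a global worst case, their (2.13), and set it aside. Au (2026) solves a precommitted Brownian problem with a global worst case, and shows that a non-robust strategy can have infinite cost. Kroell et al. (2023) observe an ill-posedness in robust reinsurance caused by the tails of claim sizes.

In this paper we keep the market and the criterion of Zhang and He (2021), and let the distortions be predictable. We assume bounded compound Poisson claims, an unhedgeable Brownian component and bounded strategies. Equilibria are open-loop, have finite value, and are tested against predictable deviations. There are three results.

1. If claims are ambiguous, the strategy of Zhang and He has value $-\infty$ (Proposition 3.3).
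2. If claims are ambiguous, **there is no equilibrium on any horizon**, even among strategies depending on the whole past (Theorem 4.6).
3. If claims are not ambiguous, there is an explicit equilibrium below a critical horizon. It is unique among strategies depending on time and the default state (Theorem 4.7).

The second is the main result, and we know of no earlier theorem of this kind for the robust mean-variance insurer. It does not follow from the first. A path-dependent strategy can keep its value finite by cutting retention as claims accumulate, and each self might accept such cuts for fear of what later selves will retain. We exclude every such arrangement, assuming no regularity of the strategy and no moment condition beyond a finite initial value.

Section 2 describes the model and Section 3 the game. Section 4 treats the two cases. Section 5 gives a numerical illustration, and Section 6 concludes.

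## 2. The model

Let $W=(W_1,W_2)$ be a Brownian motion, $N$ a Poisson random measure with compensator $\nu(dz)dt$, and $\tau$ an exponential default time of rate $h>0$, all independent under $\mathbb P$. Put $H_t=1_{\{\tau\le t\}}$, and let $(\mathcal G_t)$ be the augmented filtration of $(W,N,H)$.

### 2.1. Surplus process

The measure $\nu$ on $(0,\infty)$ has mass $\lambda\in(0,\infty)$, and $\bar z=\max\operatorname{supp}\nu<\infty$. Write $m_i=\int z^i\nu(dz)$. The insurer receives premiums at rate $(1+\theta)m_1$, pays the claims, and bears a further risk $\sigma_1W_1$ with $\sigma_1>0$. Proportional reinsurance and new business are priced with loading $\eta>0$. Put $\bar\mu=(1+\eta)m_1$.

### 2.2. Financial market

The interest rate is $r\ge0$. The stock has return $\mu\,dt+\sigma_2(\rho\,dW_1+\hat\rho\,dW_2)$, where $\sigma_2>0$, $|\rho|<1$ and $\hat\rho=\sqrt{1-\rho^2}$. The defaultable bond earns the spread $\delta$ until $\tau$, and then loses the fraction $\zeta\in(0,1]$ of its value.

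### 2.3. Wealth process

We multiply wealth and positions by $e_t=e^{r(T-t)}$. In these units let $\pi=(\xi,p,q)$ be the stock holding, the bond holding and the retention. Then

$$dX_t=\mu^\pi_t\,dt+\Sigma_t\cdot dW_t-q_t\int z\,N(dt,dz)-\zeta p_t\,dH_t,\tag{2.1}$$

where $X_0$ is a constant and

$$\mu^\pi_t=e_t(\theta-\eta)m_1+(\mu-r)\xi_t+\bar\mu q_t+\delta p_t(1-H_t),$$

$$\Sigma_t=\Sigma(t,\xi_t)=(\sigma_1e_t+\sigma_2\rho\xi_t,\ \sigma_2\hat\rho\xi_t).$$

Note that $|\Sigma_t|\ge\sigma_1\hat\rho>0$.

**Definition 2.1.** A strategy is *admissible* if it is bounded and predictable and $q\ge0$. It is *simple* if, in addition, it is a Borel function of $(t,H_{t-})$.

Let $\Theta$ be the set of bounded predictable distortions $\phi=(\varphi_t,\psi_t(z))$, with $\varphi$ valued in $\mathbb R^2$ and $\psi$ bounded below by a positive constant. Under the associated measure $\mathbb Q^\phi\sim\mathbb P$, the process $W+\int\varphi\,dt$ is a Brownian motion, $N$ has compensator $\psi\,\nu(dz)dt$, and the default intensity is unchanged.

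For $\beta_1,\beta_2,\beta_3>0$, put $B=\operatorname{diag}(\beta_1,\beta_2)$ and $|x|_B^2=x^\top Bx$. The penalty rate is

$$\ell(\phi)=\frac12|\varphi|^2_{B^{-1}}+\frac1{\beta_3}\int(\psi\log\psi-\psi+1)\,d\nu .$$

By $\beta_3=0$ we mean that $\psi\equiv1$ is imposed and the last term is absent.

## 3. Problem formulation

Let $\gamma>0$, $\alpha\in[1/2,1]$ and $\hat\alpha=1-\alpha$. A subscript $t$ on an expectation or variance denotes conditioning on $\mathcal G_t$. Set

$$M_t^\phi=\mathbb E^\phi_tX_T-\frac\gamma2\operatorname{Var}_t^\phi X_T,\qquad c_t^\phi=\mathbb E_t^\phi\int_t^T\ell(\phi_s)\,ds,$$

$$\underline J_t=\operatorname*{ess\,inf}_{\phi\in\Theta}(M_t^\phi+c_t^\phi),\qquad \overline J_t=\operatorname*{ess\,sup}_{\phi\in\Theta}(M_t^\phi-c_t^\phi),\qquad J_t(\pi)=\alpha\underline J_t+\hat\alpha\overline J_t .$$

**Definition 3.1.** For admissible $\pi,\pi'$, let $\pi^{t,\epsilon}$ equal $\pi'$ on $(t,t+\epsilon]$ and $\pi$ elsewhere. We call $\pi$ an *equilibrium* if $J_0(\pi)>-\infty$ and, for almost every $t$ and every admissible $\pi'$,

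$$\epsilon^{-1}\big(J_t(\pi^{t,\epsilon})-J_t(\pi)\big)^+\to0\quad\text{in probability on }\{J_t(\pi)>-\infty\},\quad\text{as }\epsilon\downarrow0.\tag{3.1}$$

This is an open-loop notion: later selves keep the same process after a deviation. As in Guan et al. (2022), every admissible deviation is allowed, whereas Zhang and He use constant ones. The distinction matters here, because the deviations we use stop at the first claim.

Put $\Phi(x)=\gamma x^2/2$ and $\bar\beta=\max_i\beta_i$. For $F$ whose negative part has all moments, define

$$\mathcal E_t(F)=\operatorname*{ess\,sup}_{\phi\in\Theta}\big(\mathbb E_t^\phi F-c_t^\phi\big).$$

This functional is monotone, conditionally convex and translation invariant. Taking no distortion, and using the entropy inequality, gives

$$\mathbb E_tF\le\mathcal E_t(F)\le\bar\beta^{-1}\log\mathbb E_te^{\bar\beta F}.\tag{3.2}$$

In particular $-\mathcal E_t(F)\le\mathcal E_t(-F)$ when $F$ has all moments, and $\overline J_t\le\mathcal E_t(X_T)<\infty$.

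Since $\Theta$ is stable under pasting, the dynamic programming principle (El Karoui, 1981) holds in the following form. On $\{\mathcal E_t(F)<\infty\}$, the family $\mathcal E_s(F)$, indexed by stopping times $s\ge t$, is given by a càdlàg process. Moreover, $\mathcal E_s(F)-\int_t^s\ell(\phi)$ is a $\mathbb Q^\phi$-supermartingale for every $\phi$. Here and below we localize on $\mathcal G_t$-sets when integrability requires it.

We next use the target embedding of Zhou and Li (2000). Let the sign $\iota=+$ refer to $J^+=\underline J$, with weight $\alpha_+=\alpha$. Let $\iota=-$ refer to $J^-=\overline J$, with weight $\alpha_-=\hat\alpha$.

**Lemma 3.2.** *With $b$ ranging over the $\mathcal G_t$-measurable random variables,*

$$J^\iota_t=\operatorname*{ess\,sup}_b\Big\{b-\frac1{2\gamma}-\iota\,\mathcal E_t\big(\iota\Phi(b-X_T)\big)\Big\}.\tag{3.3}$$

*For $\iota=+$ the supremum is attained on $\{\underline J_t>-\infty\}$.*

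*Proof.* With $b^\phi=\mathbb E_t^\phi X_T+1/\gamma$ we have

$$b-\tfrac1{2\gamma}-\mathbb E^\phi_t\Phi(b-X_T)=M_t^\phi-\Phi(b-b^\phi).$$

This proves the case $\iota=-$, and the inequality "$\ge$" for $\iota=+$.

Write $j^\phi=M_t^\phi+c_t^\phi$, and consider distortions acting after $t$. A mixture of two priors is a prior. Its distortion is a predictable convex combination of theirs, and its penalty is at most the mixture of their penalties. The formula for the variance of a mixture therefore gives, for $0<u<1$,

$$\underline J_t\le(1-u)j^{\phi'}+uj^\phi-u(1-u)\Phi(b^{\phi'}-b^\phi).$$

By pasting, choose $\phi_n$ with $j^{\phi_n}\downarrow\underline J_t$. Taking $u=1/2$ shows that $b^{\phi_n}$ converges to some $b$ on $\{\underline J_t>-\infty\}$. Now put $\phi'=\phi_n$, let $n\to\infty$, subtract $(1-u)\underline J_t$, divide by $u$ and let $u\downarrow0$. We obtain $\underline J_t\le j^\phi-\Phi(b-b^\phi)$ for every $\phi$, as required. ∎

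For $\beta_3>0$, put $j(x)=x+\Phi(x)$ and

$$\mathcal H(q)=\bar\mu q-\frac\alpha{\beta_3}\int\big(e^{\beta_3j(qz)}-1\big)\nu(dz)-\frac{\hat\alpha}{\beta_3}\int\big(1-e^{-\beta_3j(qz)}\big)\nu(dz).$$

Since $\alpha\ge1/2$, the function $\alpha e^x-\hat\alpha e^{-x}$ is increasing and convex for $x\ge0$. Thus $\mathcal H$ is strictly concave on $[0,\infty)$. Also $\mathcal H'(0)=\eta m_1>0$ and $\mathcal H(\infty)=-\infty$, so $\mathcal H$ has a unique maximizer $q^*>0$. In our units, the equilibrium retention of Zhang and He is the constant $q^*$.

**Proposition 3.3.** *Let $\beta_3>0$. Every simple strategy with $\mathbb E\int_0^Tq_s\,ds>0$ has $J_0=-\infty$.*

*Proof.* Choose $t>0$ with $\mathbb E\int_t^Tq_s\,ds>0$. On $E=\{W_1(t)>0\}$, multiply the claim intensity after $t$ by $n$. The law of $(W,H)$ is unchanged, and the $L^2$ norm of

$$X_T/n+m_11_E\int_t^Tq_s\,ds$$

tends to zero. Hence the variance of $X_T$ is asymptotic to a positive multiple of $n^2$. The mean is $O(n)$ and the penalty is $O(n\log n)$. ∎

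This proof applies to any claim distribution with finite variance and any penalty that is $o(\psi^2)$. It does not distort claim sizes.

Strategies of finite value do exist on short horizons. By (3.2), $\pi=0$ is one whenever $\bar\beta\gamma\sigma_1^2\int_0^Te_t^2\,dt<1$.

## 4. Solution to the optimization problem

### 4.1. Ambiguous claims: $\beta_3>0$

Write $\beta=\beta_3$ and $\kappa=\min_i\beta_i$. **Throughout this subsection, suppose that $\pi$ is an equilibrium.** By Lemma 3.2 there is a constant $b_0$ with $\mathcal E_0(\Phi(b_0-X_T))<\infty$. Define

$$x_s=b_0-X_s,\qquad V_s=\mathcal E_s\big(\Phi(x_T^+)\big),\qquad D_s=V_s-\Phi(x_s^+),\qquad L_s=-\log(T-s).$$

Thus $x$ is the shortfall from the initial target, and $D$ is what nature can still gain against that target. We will show that near maturity $D$ is at least quadratic in large $x$, and also that $D$ is bounded. These conclusions are incompatible.

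Only the post-default case is needed. Let $t_0=T-\delta_0$ with $\delta_0\in(0,T)$ small. We work on $[t_0,T]$ and on the event $\{\tau\le t_0\}$. Constants $C$ depend only on the model and on a bound for $\pi$. The symbol $o(1)$ denotes a quantity bounded by a deterministic function of $\delta_0$ that vanishes as $\delta_0\downarrow0$.

#### A triangle inequality

By martingale representation, a special semimartingale $Y$ has the form

$$dY=dA+Z\cdot dW+\int U(z)\,N(ds,dz),$$

where $A$ is predictable and of finite variation. We write $\mathcal LY\le g$ if, as measures,

$$dA+\Big[\frac12|Z|_B^2+\frac1\beta\int(e^{\beta U}-1)\,d\nu\Big]ds\le g\,ds.\tag{4.1}$$

The bracket is the usual entropic generator; see Laeven and Stadje (2014). The $\mathbb Q^\phi$-compensator of $Y-\int\ell(\phi)$ equals the left side of (4.1) minus $\mathrm{gap}\,ds$, where

$$\mathrm{gap}=\frac12|\varphi+BZ|^2_{B^{-1}}+\frac1\beta\int\big[e^{\beta U}-\psi-\psi(\beta U-\log\psi)\big]d\nu\ge0.\tag{4.2}$$

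Truncating the optimal choice $(\varphi,\psi)=(-BZ,e^{\beta U})$ gives the first fact below. Fatou's lemma gives the second.

- **(E1)** If $\mathcal E_t(F)<\infty$, then $\mathcal L\,\mathcal E(F)\le0$ on $[t,T]$.
- **(E2)** If $\mathcal LY\le0$ up to a stopping time $\vartheta\ge t$, and $\sup Y^-$ has all moments, then $\mathcal E_t(Y_\vartheta)\le Y_t$.

For $F\ge0$ define

$$\|F\|_s=\lim_{u\downarrow0}\exp\Big(\kappa\,\mathcal E_s\big(\kappa^{-1}\log(F+u)\big)\Big).$$

This is monotone and positively homogeneous. By (3.2),

$$\|F\|_s\le\big(\mathbb E_sF^{\bar\beta/\kappa}\big)^{\kappa/\bar\beta}.\tag{4.3}$$

**Lemma 4.1.** *Suppose $\mathcal LY^i\le g^i$ for $i=1,2$. Put $Y=\kappa^{-1}\log(e^{\kappa Y^1}+e^{\kappa Y^2})$ and $w_i=e^{\kappa(Y^i_--Y_-)}$. Then $\mathcal LY\le w_1g^1+w_2g^2$. Consequently $\|\cdot\|_s$ is subadditive, and $\|e^{\kappa G}\|_s=e^{\kappa\mathcal E_s(G)}$ whenever $G^-$ has all moments.*

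*Proof.* Apply Itô's formula. We have $Z=w_1Z^1+w_2Z^2$, and the second-order term is $\frac\kappa2w_1w_2|Z^1-Z^2|^2$. It is absorbed because $B\ge\kappa I$ and

$$|Z|_B^2=\sum_iw_i|Z^i|_B^2-w_1w_2|Z^1-Z^2|_B^2 .$$

At claims, Jensen's inequality gives

$$e^{\beta U}=\Big(\sum_iw_ie^{\kappa U^i}\Big)^{\beta/\kappa}\le\sum_iw_ie^{\beta U^i}.$$

The singular parts and jumps of $A^1,A^2$ are nonpositive, and so are their contributions to $Y$. This proves the first assertion.

For subadditivity, take $Y^i=\mathcal E(\kappa^{-1}\log(F^i+u))$, use (E1) and (E2), and let $u\downarrow0$. For the last identity, take $Y^1=\mathcal E(G)$ and $Y^2=\kappa^{-1}\log u$. ∎

#### Estimates near maturity

Set

$$\bar q=\|q\|_\infty+q^*,\qquad y_0=1+1/\gamma+\bar q(\bar z+\bar\mu),\qquad f(x)=\Phi(x)+\gamma y_0|x|.$$

For a stopping time $s\in[t_0,T)$, split $\Delta_s=X_T-X_s=\Delta^c_s-\Delta^j_s$ into its continuous part and its retained claims. By time change, $|\Delta^c_s|$ is at most $C(T-s)$ plus the maximal modulus of a Brownian motion over a time $C(T-s)$. Also, $\Delta^j_s$ lies between $0$ and $\bar q\bar z$ times a Poisson variable of conditional mean $\lambda(T-s)$.

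The tangent inequality for $x\mapsto\Phi(x^+)$ and (3.2) give

$$D_s\ge-o(1)\,x_s^+ .\tag{4.4}$$

Define

$$\mathcal T_s(y)=\mathcal E_s\big(\Phi(y-\Delta_s)\big)-\Phi(y)=\mathcal E_s\big(\Phi(\Delta_s)-\gamma y\Delta_s\big),\qquad \mathcal C_s=\|e^{\kappa f(\Delta_s)}-1\|_s .$$

**Lemma 4.2.** *There is $c>0$, independent of $\delta_0$, such that the following hold for $\mathcal G_s$-measurable $y,y'$.*

*(a) If $|y|\le y_0$, then*

$$-o(1)\le\mathcal T_s(y)\le\kappa^{-1}\log(1+\mathcal C_s),\qquad\mathcal E_s\big(-\Phi(y-\Delta_s)\big)=-\Phi(y)+o(1).$$

*(b) If $0\le y'\le y\le y_0$, then $\mathcal T_s(y')\le\mathcal T_s(y)+o(1)(y-y')$.*

*(c) On $\{x_s\ge2y_0\}$, we have $\mathcal C_s\le o(1)+\exp\big(\kappa(D_s-2c\,x_sL_s)\big)$.*

*Proof.* We drop the subscript $s$.

(a) We have $\mathbb E\Delta^2=o(1)$, and $\mathbb Ee^{u\Delta}=1+o(1)$ uniformly for bounded $u$. With (3.2), this gives everything except the upper bound on $\mathcal T$. That bound follows from $\mathcal T(y)\le\mathcal E(f(\Delta))$ and subadditivity.

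(b) Distinguishing $\Delta\le0$ from $0<\Delta\le|\Delta^c|$, we see that

$$e^{\kappa(\Phi(\Delta)+\gamma\Delta)}\le e^{\kappa(\Phi(\Delta)-\gamma y\Delta)}+\big(e^{\kappa f(\Delta^c)}-e^{-\kappa f(\Delta^c)}\big).$$

The last term has norm $o(1)$ by (4.3). Subadditivity and (a) give $\mathcal T(-1)\le\mathcal T(y)+o(1)$. Now use the convexity of $\mathcal T$ on $[-1,y]$.

(c) Put $c_1=1/(2\bar\beta\gamma\bar q\bar z)$, $c=\gamma c_1/4$ and $\Lambda=\gamma y_0+\gamma c_1L/2$. On $\{\Delta\ge-c_1L\}$,

$$f(\Delta)\le f(\Delta^c)+\Lambda|\Delta^c|+\Lambda\Delta^j .$$

Since $\Lambda^2(T-s)=o(1)$, we have $\mathbb E\exp\big(2\bar\beta[f(\Delta^c)+\Lambda|\Delta^c|]\big)=1+o(1)$. Moreover,

$$\mathbb Ee^{2\bar\beta\Lambda\Delta^j}\le\exp\big(\lambda e^{-L}e^{2\bar\beta\Lambda\bar q\bar z}\big)\le\exp\big(Ce^{-L/2}\big)=1+o(1).$$

Use Cauchy–Schwarz, (4.3), and $(u-1)^m\le u^m-1$ for $u,m\ge1$. They give

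$$\big\|(e^{\kappa f(\Delta)}-1)1_{\{\Delta\ge-c_1L\}}\big\|=o(1).$$

On $\{\Delta<-c_1L\}$ we have

$$\Phi(x_T^+)-\Phi(x)=f(\Delta)+\gamma(x-y_0)|\Delta|\ge f(\Delta)+2cxL .$$

Hence $\|e^{\kappa f(\Delta)}1_{\{\Delta<-c_1L\}}\|\le e^{\kappa(D-2cxL)}$. Add the two bounds. ∎

Let $\hat D_s(z)$ be $D_{s-}$ plus the jump integrand of $D$. It is the value that $D$ takes if a claim of size $z$ occurs at time $s$. Call $(s,\omega)$

- *calm* if $x_{s-}\ge2y_0$ and $D_{s-}\le c\,x_{s-}L_s$;
- *very calm* if, in addition, $\int e^{\beta\hat D_s}d\nu\le e^{\beta c\,x_{s-}L_s}$.

Both sets are predictable. By (c), $\mathcal C_s=o(1)$ at almost every calm point. Claims do not decrease $x$, so after a claim $z$ at a very calm point,

$$\mathcal C_s\le\hat{\mathcal C}_s(z):=o(1)+e^{\kappa(\hat D_s(z)-2c\,x_{s-}L_s)},\qquad\text{and}\qquad\int\hat{\mathcal C}_s^{\,\beta/\kappa}d\nu=o(1).\tag{4.5}$$

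#### What equilibrium forces

The next lemma is the only place where (3.1) is used.

**Lemma 4.3.** *Fix $\chi\in(0,1/4]$. If $\delta_0$ is small, then $ds\otimes d\mathbb P$-almost everywhere, $q\le(1+\chi/2)q^*$ at calm points and $q\ge(1-\chi/2)q^*$ at very calm points.*

*Proof.* Suppose one of the bounds fails. Put $v=-\chi q^*/2$ if it is the first, and $v=\chi q^*/2$ if it is the second. By strict concavity of $\mathcal H$, there are a constant $q_0\in[0,\|q\|_\infty]$ and a predictable set $\mathcal A$ of positive measure such that:

- the points of $\mathcal A$ are calm, and very calm if $v>0$;
- $|q-q_0|\le\delta_0$ and $q+v\ge0$ on $\mathcal A$;
- $\mathcal H(q_0+v)-\mathcal H(q_0)\ge c_\chi$, where $c_\chi>0$ does not depend on $\delta_0$.

By Fubini's theorem and Lebesgue's density theorem, we can choose $t$ at which (3.1) holds, such that the section $\Omega_t$ of $\mathcal A$ has positive probability. We can also require that, almost surely on $\Omega_t$, the processes $D$ and $x$ are continuous at $t$ and $t$ is a density point of $\mathcal A$. We work on $\Omega_t$.

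Let $\vartheta$ be the first time after $t$ at which a claim occurs or $|X-X_t|\ge\delta_0$. Obtain $\pi'$ by adding $v$ to the retention on $\mathcal A\cap(t,\vartheta]$. Put

$$\vartheta_\epsilon=\vartheta\wedge(t+\epsilon),\qquad\mathcal A_\epsilon=\mathcal A\cap(t,\vartheta_\epsilon],$$

$$\Xi=1-\frac1\epsilon\int1_{\mathcal A_\epsilon}ds,\qquad X^\circ=X-v\int_t^\cdot\!\!\int1_{\mathcal A_\epsilon}z\,N(ds,dz).$$

Then $0\le\Xi\le1$ and $\Xi\to0$ almost surely. The terminal wealth under $\pi^{t,\epsilon}$ is $X_T^\circ+\epsilon v\bar\mu(1-\Xi)$.

Let $\epsilon\downarrow0$ along a sequence. Write $a_\epsilon\preceq a'_\epsilon$ if $\limsup(a_\epsilon-a'_\epsilon)/\epsilon\le o(1)$ almost surely.

*Step 1: the targets.* For $\iota=+$, let $b$ attain (3.3) for $\pi$. For $\iota=-$, let $b$ attain it within $\epsilon^2$. We claim that $y=b-X_t=1/\gamma+o(1)$ in both cases.

By Lemma 4.2(a) and calmness, the function $y\mapsto y-\iota\mathcal E_t(\iota\Phi(y-\Delta_t))$ is at least $1/(2\gamma)-o(1)$ at $y=1/\gamma$. In particular $J_t(\pi)$ is finite. On the other hand, $-\Phi(x)\le u^2/(2\gamma)-ux$. So for every $u\in[0,2]$ and every $y$, the same function is at most

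$$(1-u)y+\frac{u^2}{2\gamma}+o(1).$$

Taking $u=1\pm u_0$ gives $u_0|y-1/\gamma|\le u_0^2/(2\gamma)+o(1)$ for all $u_0\in[0,1]$. The claim follows.

*Step 2: negligible terms.* Suppose that

$$|G-\iota\Phi(y)|+|G'|\le f(\Delta_t)+\Xi',$$

where $0\le\Xi'\le C$ and $\Xi'\to0$ almost surely. Then

$$|\mathcal E_t(G+\epsilon G')-\mathcal E_t(G)|\preceq0.\tag{4.6}$$

Indeed, $\mathcal E_t(G)$ and $\mathcal E_t(G\pm G')$ all lie within $\mathcal E_t(f(\Delta_t)+\Xi')$ of $\iota\Phi(y)$. By convexity, the left side of (4.6) is at most $2\epsilon\,\mathcal E_t(f(\Delta_t)+\Xi')$. Finally,

$$\|e^{\kappa(f(\Delta_t)+\Xi')}\|_t\le\|e^{\kappa\Xi'}\|_t+C\,\mathcal C_t ,$$

and the first term on the right tends to $1$ by (4.3).

By the choice of $y_0$, we may apply (4.6) with $G=\iota\Phi(b-X_T)$ or $G=\iota\Phi(b-X_T^\circ)$, and any $G'$ satisfying $|G'|\le\gamma|v|\bar\mu|\Delta_t|+C\Xi$.

*Step 3: the worst case.* Define

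$$k_\iota=\frac\iota\beta\int\big(e^{\iota\beta j((q_0+v)z)}-e^{\iota\beta j(q_0z)}\big)\nu(dz).$$

Let $Y=\mathcal E(\Phi(b-X_T))$, with jump integrand $U$. Almost everywhere on $\mathcal A_\epsilon$ we have $y_s:=b-X_{s-}=1/\gamma+o(1)$ and $Y_{s-}=\Phi(y_s)+o(1)$. Apply Lemma 4.2(a) at the first claim after $t$. Since $\Phi(1/\gamma+x)-\Phi(1/\gamma)=j(x)$, we obtain, almost everywhere on $\mathcal A_\epsilon$ and for $\nu$-almost every $z$,

$$U_s(z)\ge j(q_0z)-o(1).\tag{4.7}$$

On $\mathcal A_\epsilon$, replace $U$ by

$$\hat U=\begin{cases}\Phi(y_s+(q_s+v)z)+\kappa^{-1}\log(1+\hat{\mathcal C}_s(z))-Y_{s-},&v>0,\\[2pt] U+\Phi(y_s+(q_s+v)z)-\Phi(y_s+q_sz)+o(1)|v|z,&v<0,\end{cases}$$

where the last $o(1)$ is that of Lemma 4.2(b). Call the resulting process $\hat Y$. Lemma 4.2(a) with (4.5) in the first case, and Lemma 4.2(b) in the second, give

$$\hat Y_{\vartheta_\epsilon}\ge\mathcal E_{\vartheta_\epsilon}\big(\Phi(b-X_T^\circ)\big).$$

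In both cases,

$$\frac1\beta\int(e^{\beta\hat U}-e^{\beta U})\,d\nu\le k_++o(1).$$

For $v>0$ this follows from (4.5) and (4.7). For $v<0$ and small $\delta_0$ we have $\hat U\le U$, so the lower bound (4.7) may be inserted in $e^{\beta U}(e^{\beta(\hat U-U)}-1)$.

By (E1), $\mathcal L\hat Y\le(k_++o(1))1_{\mathcal A_\epsilon}$. Hence (E2) gives

$$\mathcal E_t\Big(\Phi(b-X^\circ_T)-\epsilon(k_++o(1))(1-\Xi)\Big)\le Y_t .$$

By (4.6),

$$\mathcal E_t\big(\Phi(b-X^\circ_T)\big)\preceq\mathcal E_t\big(\Phi(b-X_T)\big)+\epsilon k_+.\tag{4.8}$$

*Step 4: the best case.* Now start from $Y=\mathcal E(-\Phi(b-X_T^\circ))$. The last estimate in Lemma 4.2(a) uses only bounds on the coefficients, so it applies to $X^\circ$ as well. Thus $U=-j((q_0+v)z)+o(1)$ on $\mathcal A_\epsilon$.

Replace $U$ there by $\hat U=-j(q_0z)+o(1)$. By the same estimate, this $o(1)$ can be chosen so that $\hat Y_{\vartheta_\epsilon}\ge\mathcal E_{\vartheta_\epsilon}(-\Phi(b-X_T))$. Then $\mathcal L\hat Y\le(k_-+o(1))1_{\mathcal A_\epsilon}$, and as before,

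$$\mathcal E_t\big(-\Phi(b-X_T)\big)\preceq\mathcal E_t\big(-\Phi(b-X^\circ_T)\big)+\epsilon k_-.\tag{4.9}$$

*Step 5: the deviation is profitable.* Use the target $b+\epsilon v\bar\mu$ in (3.3) for $\pi^{t,\epsilon}$. The argument of $\Phi$ becomes $b-X_T^\circ+\epsilon v\bar\mu\Xi$, and (4.6) removes its last term. By (4.8) and (4.9),

$$J_t^\iota(\pi)+\epsilon(v\bar\mu-k_\iota)\preceq J_t^\iota(\pi^{t,\epsilon}),\qquad\iota=\pm .$$

But $v\bar\mu-\alpha k_+-\hat\alpha k_-=\mathcal H(q_0+v)-\mathcal H(q_0)\ge c_\chi$. For small $\delta_0$ this contradicts (3.1). ∎

#### A lower bound for nature's gain

Put $a=q^*\bar z$. To first order, forcing one large claim costs nature $L_s/\beta$ and gains $\gamma ax_s$. The next lemma shows that a run of claims pays even slightly before a single claim does. This margin is what will make the rate in Lemma 4.5 integrable.

**Lemma 4.4.** *There are $\chi\in(0,1/4]$ and $c'>0$ such that, for small $\delta_0$ and every $s\in[t_0,T)$,*

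$$D_s\ge c'x_s^2\qquad\text{on }\{L_s\le(1+\chi)\beta\gamma a\,x_s\}.$$

*Proof.* Let $c_2=\min(\gamma a^2/8,\ c\beta\gamma a/4,\ 1)$. Fix $\chi\in(0,1/4]$ with $8\chi\gamma a\le c_2/4$, and apply Lemma 4.3. On the stated event, $x=x_s$ is as large as we wish once $\delta_0$ is small. By localization we may also assume that $x$ is bounded. Set

$$L=(1+\chi)\beta\gamma ax,\qquad K=cxL/4,\qquad\bar n=\lceil x\rceil,\qquad\mathcal Z=[(1-\chi)\bar z,\bar z].$$

The window $I=[T-e^{-L},T]$ lies in $[s,T]$. Call a claim *forced* if it occurs at a very calm point in the interior of $I$ and its size is in $\mathcal Z$.

Let $\vartheta$ be the first time $u\in I$ at which $D_u\ge K$, or $x_u\le x/2$, or $\bar n$ forced claims have occurred. Put $\vartheta=T$ if there is no such time. Let $n$ be the number of forced claims up to $\vartheta$.

Let $\mathbb Q$ multiply the intensity of forced claims up to $\vartheta$ by $\psi_0=4\bar ne^L/\nu(\mathcal Z)$, and distort nothing else. For large $x$ its penalty is at most

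$$\beta^{-1}\log\psi_0\ \mathbb E_s^{\mathbb Q}n\le(1+2\chi)\gamma ax\,\mathbb E_s^{\mathbb Q}n .$$

By Lemma 4.3, each forced claim raises the shortfall by at least $a'=(1-2\chi)a\ge a/2$. Other claims do not lower it, and the continuous part of its increment has $L^2$ norm $o(1)$. Since $n\le2x$, the tangent inequality and (4.4) give

$$\mathbb E_s^{\mathbb Q}V_\vartheta\ge\mathbb E_s^{\mathbb Q}\big[\Phi(x+a'n)+D_\vartheta^+\big]-Cx .$$

By (E1), $V-\int\ell+\int\mathrm{gap}$ is a $\mathbb Q$-local supermartingale, where the gap (4.2) is that of $V$. It is bounded below, hence a supermartingale. Therefore

$$D_s\ge\mathbb E_s^{\mathbb Q}\Big[\Phi(a'n)+D_\vartheta^++\int_s^\vartheta\mathrm{gap}\,du\Big]-8\chi\gamma ax^2-Cx.\tag{4.10}$$

The bracket is nonnegative. We show that it is at least $c_2x^2$ with conditional probability at least $1/2$.

It has this size if $n=\bar n$ or $D_\vartheta\ge K$. By Doob's inequality, $x_\vartheta\le x/2$ has probability $o(1)$. In the remaining case, $\vartheta=T$ and $n<\bar n$, and every interior point of $I$ is calm. There are then two possibilities.

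First, at least half of $I$ may be very calm. Then the compensator of $n$ is at least $2\bar n$. The compensated count has variance at most $\bar n$, so this event has probability at most $1/\bar n$.

Second, at least half of $I$ may fail to be very calm. At such points $\int e^{\beta\hat D}d\nu\ge e^{2\beta K}$, and the jump integrand of $V$ satisfies $U\ge\hat D-K$. Since $\psi=1$ there and $e^u-u\ge e^u/2$,

$$\int_s^T\mathrm{gap}\,du\ge\frac{e^{-L}}{2\beta}\Big(\frac12e^{\beta K}-\lambda\Big)\ge x^2$$

for large $x$.

Thus (4.10) gives $D_s\ge c_2x^2/4-Cx$, and we may take $c'=c_2/8$. ∎

#### An upper bound for nature's gain

**Lemma 4.5.** *For small $\delta_0$, we have $D_{t_0}\le\kappa^{-1}\log2$.*

*Proof.* The function $x\mapsto\Phi(x^+)$ has a Lipschitz derivative. Itô's formula for $Y^1=\Phi(x^+)$ gives

$$\mathcal LY^1\le g_s:=C\big(1+(x_s^+)^2+e^{\beta\gamma\bar zq_sx_s^+}\big).$$

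With $\chi$ as in Lemma 4.4, we claim that almost everywhere

$$g_se^{-\kappa D_s}\le(T-s)^{\chi/4-1}.\tag{4.11}$$

The left side is bounded by a constant in each of three cases:

- $x_s<2y_0$, by (4.4);
- $x_s\ge2y_0$ and the point is not calm, since then $D_s>cx_sL_s$ while $g_s\le Ce^{Cx_s}$;
- $L_s\le(1+\chi)\beta\gamma ax_s$, by Lemma 4.4.

In the remaining case the point is calm and $\beta\gamma ax_s<L_s/(1+\chi)$. Lemma 4.3 and (4.4) then bound the left side by

$$C(1+L_s^2)\exp\Big[\Big(\frac{1+\chi/2}{1+\chi}+o(1)\Big)L_s\Big].$$

Since $(1+\chi/2)/(1+\chi)\le1-2\chi/5$, the bound (4.11) follows for small $\delta_0$.

Put $\varpi(s)=\kappa\int_s^T(T-u)^{\chi/4-1}du$, and take $\delta_0$ so small that $\varpi(t_0)\le1/2$. Apply Lemma 4.1 on $[t_0,T)$ to $Y^1$ and $Y^2=V+\kappa^{-1}\log\varpi$. For $Y=\kappa^{-1}\log(e^{\kappa Y^1}+\varpi e^{\kappa V})$ it gives

$$\mathcal LY\le e^{\kappa(V-Y)}\big[g\,e^{-\kappa D}-(T-s)^{\chi/4-1}\big]\le0 .$$

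We have $Y\ge Y^1\ge0$, and $Y^1$ is almost surely continuous at $T$. So (E2) and Fatou's lemma yield $V_{t_0}=\mathcal E_{t_0}(Y_T^1)\le Y_{t_0}$. That is,

$$e^{\kappa V_{t_0}}\le e^{\kappa Y^1_{t_0}}+\tfrac12e^{\kappa V_{t_0}}.$$

Since $V_{t_0}$ is finite, the lemma follows. ∎

We can now state the main result.

**Theorem 4.6.** *In the model of Section 2, let $\beta_1,\beta_2,\beta_3,\gamma>0$ and $\alpha\in[1/2,1]$. For every $T>0$, no admissible strategy is an equilibrium in the sense of Definition 3.1.*

*Proof.* Suppose $\pi$ is an equilibrium, and fix $\delta_0$ as above. By Lemmas 4.4 and 4.5, $x_{t_0}$ is essentially bounded above on $\{\tau\le t_0\}$.

Take the distortion $\varphi=n\Sigma/|\Sigma|^2$, $\psi=1$. It is bounded because $|\Sigma|\ge\sigma_1\hat\rho$. Under $\mathbb Q^\phi$ the law of $\tau$ is unchanged, and

$$x_{t_0}\ge b_0-C+nt_0-M_{t_0},$$

where $M$ is a martingale whose variance is bounded uniformly in $n$. So for all large $n$, the event $\{\tau\le t_0,\ x_{t_0}\ge nt_0/2\}$ has positive probability under $\mathbb Q^\phi$, and hence under $\mathbb P$. This is a contradiction. ∎

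### 4.2. Unambiguous claims: $\beta_3=0$

Let $\pi=\pi(t,i)$ be a simple strategy, where $i\in\{0,1\}$ is the default state. For $\iota=\pm$ we seek

$$G^\iota(t,y,i)=\tfrac12P_i^\iota(t)y^2+R_i^\iota(t)y+S_i^\iota(t),\qquad G^\iota(T,y,i)=\Phi(y).$$

For an action $\pi'=(\xi,p,q)$, and with $G=G^\iota$, put

$$\begin{aligned}\mathcal D^\iota(t,y,i;\pi')={}&G_t-\mu^{\pi'}G_y+\tfrac12|\Sigma|^2G_{yy}+\tfrac\iota2|\Sigma|_B^2G_y^2+\int\big[G(t,y+qz,i)-G\big]\nu(dz)\\&+h(1-i)\big[G(t,y+\zeta p,1)-G\big].\end{aligned}$$

Require $\mathcal D^\iota(t,y,i;\pi(t,i))=0$. Matching powers of $y$, and omitting the superscript $\iota$, gives

$$\dot P_i+\iota|\Sigma|_B^2P_i^2+h(1-i)(P_1-P_0)=0,\tag{4.12}$$

$$\dot R_i+(qm_1-\mu^\pi)P_i+\iota|\Sigma|_B^2P_iR_i+h(1-i)(\zeta pP_1+R_1-R_0)=0,\tag{4.13}$$

and a linear equation for $S_i$. The $P_i^\iota$ stay positive, and only $P^+$ can explode. Such explosion is familiar from risk-sensitive control (Whittle, 1990). Let $\mathcal I\subset[0,T]$ be the maximal interval ending at $T$ on which the solution exists.

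*The effect of a deviation.* Fix $t\in\mathcal I$, an admissible $\pi'$ and a target $b$. Let $y_s=b-X_s$ under $\pi^{t,\epsilon}$, and write $y=y_t$. Itô's formula gives

$$\mathbb E_t^\phi\big[\iota\Phi(y_T)\big]-c_t^\phi=\iota G^\iota(t,y,H_t)+\iota\,\mathbb E_t^\phi\int_t^{t+\epsilon}\mathcal D^\iota(s,y_s,H_s;\pi'_s)\,ds-Q,\tag{4.14}$$

where

$$Q=\tfrac12\mathbb E_t^\phi\int_t^T|\varphi-\iota G_y^\iota B\Sigma|^2_{B^{-1}}ds .$$

Truncating the linear feedback $\iota G^\iota_yB\Sigma$ makes $Q$ arbitrarily small, because fourth moments stay bounded under truncation. Taking $\epsilon=0$ therefore shows that, under $\pi$,

$$\iota\,\mathcal E_t\big(\iota\Phi(b-X_T)\big)=G^\iota(t,b-X_t,H_t).$$

The optimal value of $y$ in (3.3) is thus $y_i^\iota=(1-R_i^\iota)/P_i^\iota$, where $G_y^\iota=1$.

For $\epsilon>0$, Gronwall's inequality gives

$$\mathbb E_t^\phi\sup_{t\le s\le t+\epsilon}|y_s-y|^2\le C\epsilon(1+y^2+Q).$$

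Since $\mathcal D^\iota$ is quadratic in $y$ with bounded coefficients, the deviation changes the supremum of (4.14) by $O(\epsilon(1+y^2))$. Hence only $y$ within $O(\sqrt\epsilon)$ of $y^\iota_{H_t}(t)$ matter in (3.3).

For such $y$, replacing $(y_s,H_s)$ by $(y^\iota_{H_t}(s),H_t)$ in (4.14) costs $O(\epsilon^{3/2}(1+Q))$. By Pinsker's inequality on $\mathcal G_{t+\epsilon}$, then replacing $\mathbb E^\phi_t$ by $\mathbb E_t$ costs $O(\epsilon\sqrt{Q+\epsilon})$. Both errors are absorbed by $-Q$, up to $O(\epsilon^{3/2})$. Consequently

$$J_t(\pi^{t,\epsilon})-J_t(\pi)=\mathbb E_t\int_t^{t+\epsilon}\big[\mathcal K(s,H_t;\pi'_s)-\mathcal K(s,H_t;\pi(s,H_t))\big]ds+O(\epsilon^{3/2}),\tag{4.15}$$

where, with $\Gamma_i=\sum_\iota\alpha_\iota P_i^\iota$,

$$\begin{aligned}\mathcal K(s,i;\xi,p,q)={}&(\mu-r)\xi-\frac{\Gamma_i}2|\Sigma|^2-\frac{2\alpha-1}2|\Sigma|_B^2+\eta m_1q-\frac{\Gamma_i}2m_2q^2\\&+(1-i)\Big[\delta p-h\sum_\iota\alpha_\iota G^\iota(s,y_0^\iota+\zeta p,1)\Big].\end{aligned}$$

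By (4.15) and Lebesgue differentiation, (3.1) holds almost everywhere on $\mathcal I$ if and only if $\pi(s,i)$ maximizes $\mathcal K(s,i;\cdot)$ for almost every $s\in\mathcal I$ and both $i$.

*The stock and the retention.* Maximizing $\mathcal K$ gives $q=\eta m_1/(m_2\Gamma_i)$ and $\xi=\hat\xi(t,\Gamma_i)$, where

$$\hat\xi(t,\Gamma)=\frac{\mu-r-e_t\sigma_1\sigma_2\rho\,[\Gamma+(2\alpha-1)\beta_1]}{\sigma_2^2\,[\Gamma+(2\alpha-1)(\beta_1\rho^2+\beta_2\hat\rho^2)]}.$$

With this choice, (4.12) becomes a locally Lipschitz system. Substitution shows that its unique solution is $P_0^\iota=P_1^\iota=\gamma/(1-\iota\gamma w)$, where

$$-\dot w(t)=\big|\Sigma(t,\hat\xi(t,\Gamma(t)))\big|_B^2,\qquad w(T)=0,\qquad\Gamma=\frac{\alpha\gamma}{1-\gamma w}+\frac{\hat\alpha\gamma}{1+\gamma w}.\tag{4.16}$$

This equation depends on time only through $T-t$. Its right side is bounded below by a positive constant, and is bounded above on bounded time intervals. Hence $w$ reaches $1/\gamma$ at a time to maturity $T^*\in(0,\infty)$ that does not depend on $T$.

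*The defaultable bond.* Let $u=y_0^\iota-y_1^\iota=(R_1^\iota-R_0^\iota)/P^\iota$. Equations (4.12) and (4.13) give

$$\dot u=hu-(\delta-h\zeta)p,\qquad u(T)=0,$$

so $u$ is the same for both signs $\iota$. With $k=\delta/(h\zeta)-1$, the first-order condition for $p$ is $\zeta p=k/\Gamma-u$. Therefore

$$\dot u=h(1+k)u-hk^2/\Gamma,$$

which is solved by one integration.

*The case $T\ge T^*$.* A simple equilibrium would have to agree with these formulas on $(T-T^*,T]$. Let $g_i(t)=\min_yG^+(t,y,i)\ge0$. Evaluating $\mathcal D^+=0$ at the minimizer gives $-\dot g_i\ge\frac12P^+|\Sigma|^2-hg_i$. Hence

$$g_i(t)\ge\frac{e^{-hT}}{2\bar\beta}\log\frac1{1-\gamma w(t)}\longrightarrow\infty\qquad\text{as }t\downarrow T-T^* .$$

For every $b$ we have $\mathcal E_0(\Phi(b-X_T))\ge\min_ig_i(t)$. Lemma 3.2 then gives $J_0=-\infty$.

We have proved the following theorem.

**Theorem 4.7.** *In the model of Section 2, let $\beta_1,\beta_2,\gamma>0$, $\beta_3=0$ and $\alpha\in[1/2,1]$. Let $\Gamma$ and $T^*$ be determined by (4.16).*

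*(1) If $T<T^*$, the following strategy is an equilibrium:*

$$q(t)=\frac{\eta m_1}{m_2\Gamma(t)},\qquad\xi(t)=\hat\xi(t,\Gamma(t)),$$

$$p(t)=\frac{1-H_{t-}}\zeta\Big[\frac k{\Gamma(t)}-hk^2\int_t^T\frac{e^{-h(1+k)(s-t)}}{\Gamma(s)}\,ds\Big].$$

*It is the only simple equilibrium, up to null sets and the irrelevant value of $p$ after default.*

*(2) If $T\ge T^*$, there is no simple equilibrium.*

## 5. Numerical analysis

### 5.1. Analysis of the reinsurance strategy

Take $\beta_3=0$ and the following parameters of Zhang and He (2021): $\alpha=0.8$, $\gamma=0.5$, $\beta_1=1$, $\beta_2=3$, $\mu=0.1$, $r=0.05$, $\sigma_1=0.5$, $\sigma_2=0.2$ and $\rho=-0.5$. The claim distribution does not enter (4.16). We find

$$|\Sigma|_B^2=0.225\,e_t^2+2.5\,(\sigma_2\hat\xi-0.1e_t)^2,\qquad\sigma_2\hat\xi=0.25\,e_t+\frac{0.25(1-0.9e_t)}{\Gamma+1.5}.$$

Since $\Gamma\ge0.5$ and $e_t\ge1$, it follows that $0.225\,e_t^2\le|\Sigma|_B^2\le0.292\,e_t^2$. Integrating gives

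$$5.2<T^*<6.4 .$$

Their horizon $T=10$ is thus beyond the critical one even when claims are not ambiguous. As $T\uparrow T^*$, the initial retention tends to zero, whatever the price of reinsurance.

### 5.2. Analysis of the investment strategy

For $t<T$ the effective risk aversion satisfies

$$\Gamma=\gamma\,\frac{1+(2\alpha-1)\gamma w}{1-\gamma^2w^2}>\gamma .$$

This holds also at $\alpha=1/2$, so equal weights on the two extreme models do not make the insurer neutral to ambiguity.

As $T\uparrow T^*$, the initial stock holding tends to the minimum-variance hedge $-e^{rT^*}\sigma_1\rho/\sigma_2$. If $k>0$, the term $k/\Gamma(0)$ in $p(0)$ vanishes while the integral has a positive limit. Near the critical horizon the insurer therefore shorts the defaultable bond, although it carries a positive risk premium.

## 6. Conclusion

The restriction to deterministic priors decides whether the $\alpha$-maxmin mean-variance reinsurance problem has a solution. With predictable priors and bounded compound Poisson claims, any entropy-penalized claim ambiguity rules out all bounded open-loop equilibria of finite value. Without claim ambiguity, an explicit equilibrium exists below a finite critical horizon.

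We have not treated unbounded claims or strategies in Theorem 4.6, closed-loop equilibria with feedback on wealth, or uniqueness beyond simple strategies in Theorem 4.7. The proof of Proposition 3.3 shows that no subquadratic penalty on the claim intensity can restore a deterministic positive retention. Penalties of at least quadratic growth are therefore the natural next case.
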